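# SHARP RESIDUAL THRESHOLDS FOR INCONSISTENT SPLIT COMMON FIXED POINT PROBLEMS OF DEMICONTRACTIVE MAPPINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial viscosity method of Xiao and Wang follows the residual $F=I-U+A^*(I-V)A$ and assumes that the split common fixed point problem is consistent. We determine how small $\|F\|$ can be made when the demicontractive mappings $U$ and $V$ have fixed points but the problem is inconsistent. Along the iteration, the lower limit of $\|F\|$ is at most an explicit number $T_1$, which depends on the coefficients $\beta,\mu$ of $U,V$, on $\|A\|$, and on a least-squares measure of inconsistency. To reach any lower level, a randomized method that evaluates only $F$ needs, in the worst case, exponentially many evaluations in the dimension. This holds even if $F$ has a zero and the mappings are Lipschitz, with a constant that depends on the level but not on the dimension. We also find the exact threshold for methods that evaluate $U$ and $V$ separately. It equals $T_1$ if and only if $\|A\|^2\ge(1-\mu)/(1-\beta)$.

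**Keywords.** Demicontractive mappings; Inconsistent problem; Lower bound; Split common fixed point problem.

## 1. Introduction

Throughout, $\mathscr H_1$ and $\mathscr H_2$ are real Hilbert spaces and $A:\mathscr H_1\to\mathscr H_2$ is a nonzero bounded linear operator. The mappings $U:\mathscr H_1\to\mathscr H_1$ and $V:\mathscr H_2\to\mathscr H_2$ have nonempty fixed point sets and are demicontractive with coefficients $\beta,\mu\in[0,1)$.

The split common fixed point problem (SCFP), posed by Censor and Segal [5] in 2009, is to
$$\text{find } x\in Fix(U) \text{ such that } Ax\in Fix(V). \tag{1.1}$$
Moudafi [11] treated it for demicontractive mappings. In 2018, Wang and Xu [14] removed $\|A\|$ from the step size, for nonexpansive mappings, by normalizing the residual
$$Fx=x-Ux+A^*(I-V)Ax .$$
In 2022, Xiao and Wang [15] gave a strong convergence theorem for demicontractive mappings and the iteration
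$$\omega_n=x_n+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=\beta_nf(\omega_n)+(1-\beta_n)\Big(\omega_n-\rho_n\frac{F\omega_n}{\|F\omega_n\|}\Big), \tag{1.2}$$
which stops when $F\omega_n=0$.

These results assume that (1.1) has a solution. For metric projections, the inconsistent case is well understood: the zeros of $F$ minimize a least-squares proximity function [4], and many methods find them [6]. Relaxations of inconsistent equations with firmly nonexpansive operators are studied in [7]. These analyses use monotonicity, which demicontractive mappings need not provide.

For general Lipschitz mappings, Hirsch, Papadimitriou and Vavasis [9] showed that approximate Brouwer fixed points can require exponentially many evaluations. Rubinstein [12] adapted their construction to the Euclidean norm. Related questions are the minimal displacement problem [2, 8, 10] and the analysis of Halpern iterations for mappings that may expand distances [3]. We know of no earlier result that locates the passage from easy to hard accuracies for an inconsistent SCFP.

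In this paper we locate it exactly. Put
$$a=\frac1{1-\beta},\quad b=\frac1{1-\mu},\quad \sigma=\|A\|,\quad \kappa=a+b\sigma^2,\quad \nu=\frac{2\sigma\sqrt{ab}}{\kappa}\in(0,1].$$
We measure inconsistency by the number $\Delta\ge0$ with
$$\Delta^2=\inf_{x\in\mathscr H_1}\big\{a\,\mathrm{dist}(x,Fix(U))^2+b\,\mathrm{dist}(Ax,Fix(V))^2\big\}. \tag{1.3}$$
For $0<\lambda\le1$ define
$$F_\lambda=I-U+\lambda A^*(I-V)A,\qquad T_\lambda=\frac{\lambda a+b\sigma^2}{\sqrt{\lambda\kappa}}\,\Delta. \tag{1.4}$$
Then $T_1=\sqrt\kappa\,\Delta$. The least $T_\lambda$ occurs at $\lambda_*=\min\{1,b\sigma^2/a\}$ and equals
$$T_*=\begin{cases}T_1,& b\sigma^2\ge a,\\ \nu T_1,& b\sigma^2<a.\end{cases}$$

We prove that (1.2), run with $F_\lambda$ in place of $F$, satisfies $\liminf\|F\omega_n\|\le T_\lambda$. We then prove two matching worst-case lower bounds, for all $\beta,\mu$ and all $\sigma,\Delta>0$.

- If only $F$ is evaluated, every level below $T_1$ requires exponentially many evaluations in the dimension.
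- If $U$ and $V$ are evaluated separately, the same is true of every level below $T_*$.

In the hard problems $F$ has a zero, and the Lipschitz constants depend on the level but not on the dimension. Thus the level reached by (1.2) is optimal among all methods exactly when $\|A\|^2\ge(1-\mu)/(1-\beta)$. Otherwise, adding the two residuals loses the factor $1/\nu$, which can be arbitrarily large.

We also give two-sided estimates for a prescribed Lipschitz constant. Finally, an example in $\mathbb R^3$ shows that (1.2) can stall exactly at $T_1$ for mappings that are almost nonexpansive.

## 2. Preliminaries

**Definition 2.1.** A mapping $U$ with $Fix(U)\neq\emptyset$ is *$\beta$-demicontractive* if
$$\langle x-Ux,\,x-p\rangle\ge\frac{1-\beta}{2}\|x-Ux\|^2\quad\text{for all } x \text{ and all } p\in Fix(U). \tag{2.1}$$
It is *quasi-nonexpansive* if this holds with $\beta=0$. We do not require $\beta$ to be the least possible coefficient.

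**Remark 2.2.** Put $S=\beta I+(1-\beta)U$ and $S'=\mu I+(1-\mu)V$. Expanding a square shows that (2.1) is equivalent to $\|Sx-p\|\le\|x-p\|$. Hence $Fix(U)=Fix(S)$ is closed and convex, as for every quasi-nonexpansive mapping, and likewise for $V$. Moreover,
$$F=a(I-S)+bA^*(I-S')A. \tag{2.2}$$
We specify hard problems through $S$ and $S'$. They will satisfy $\|Sx-p\|\le\vartheta\|x-p\|$ and $\|S'y-q\|\le\vartheta\|y-q\|$ for some points $p,q$ and some $\vartheta<1$. Then $Fix(U)=\{p\}$ and $Fix(V)=\{q\}$, and $I-U$ and $I-V$ are demiclosed at zero, as required in [15].

**Definition 2.3.** Fix $\beta,\mu\in[0,1)$ and $\sigma,\Delta>0$. For $L\ge1$ and $R>0$, let $\mathcal P(L,R)$ consist of the problems with these data and with $\mathscr H_1=\mathscr H_2=\mathbb R^k$, for any $k$, such that:

- $S$ and $S'$ are $L$-Lipschitz;
- the ball $\|x\|\le R$ contains a minimizer in (1.3) and a zero of $F$.

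A method knows $A,\beta,\mu,\Delta,L,R$. It makes evaluations at adaptively chosen points and returns a point $\hat x$. A *summed method* evaluates $F$, and a *separate method* evaluates $U$ or $V$. For either type, a level $r$ is

(1) *$L$-attainable* if, for every $R$, some deterministic method achieves $\|F\hat x\|\le r$ on $\mathcal P(L,R)$ with a number of evaluations bounded independently of the problem and of $k$;

(2) *$L$-hard* if there are $R,c>0$ with the following property. For all large $k$ and every randomized method with at most $e^{ck}$ evaluations, some problem of $\mathcal P(L,R)$ in $\mathbb R^k$ has $\mathbb P(\|F\hat x\|<r)\le e^{-ck}$.

By averaging, it suffices in (2) to give one random problem on which every deterministic method has this small probability of success.

**Lemma 2.4.** [1, Lemma 2.2] *If $e$ is uniform on the unit sphere of $\mathbb R^k$, then $\mathbb P(|\langle e,x\rangle|>\varepsilon\|x\|)\le2\exp(-k\varepsilon^2/2)$ for all $x\in\mathbb R^k$ and $\varepsilon\in(0,1)$.*

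The next lemma replaces inequality (3.1) of [15].

**Lemma 2.5.** *Let $\lambda\in(0,1]$, $K=a+b\sigma^2/\lambda$, $p\in Fix(U)$ and $q\in Fix(V)$. Let $m$ minimize $a\|x-p\|^2+b\|Ax-q\|^2$, with minimum $\tilde\Delta^2$. Define $\tilde T$ as $T_\lambda$ in (1.4), with $\tilde\Delta$ in place of $\Delta$. Then*
$$2K\langle F_\lambda x,\,x-m\rangle\ge\|Fx\|^2-\tilde T^2\quad\text{for all } x. \tag{2.3}$$
*If $\|Fx\|>\tilde T$, then $F_\lambda x\neq0$ and*
$$\Big\langle\frac{F_\lambda x}{\|F_\lambda x\|},\,x-m\Big\rangle\ge\frac{\|Fx\|-\tilde T}{2K}. \tag{2.4}$$

*Proof.* Put $u=x-Ux$, $v=(I-V)Ax$, $u_0=a(m-p)$ and $v_0=b(Am-q)$. The minimality of $m$ gives $u_0+A^*v_0=0$. By (2.1),
$$2\langle u,x-m\rangle\ge\frac{\|u-u_0\|^2-\|u_0\|^2}{a},\qquad 2\langle v,Ax-Am\rangle\ge\frac{\|v-v_0\|^2-\|v_0\|^2}{b}.$$
Give $\mathscr H_1\times\mathscr H_2$ the norm $|(u,v)|^2=K(\|u\|^2/a+\lambda\|v\|^2/b)$. Set $E=|(u-u_0,v-v_0)|$ and $E_0=|(u_0,v_0)|$. Then
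$$2K\langle F_\lambda x,x-m\rangle\ge E^2-E_0^2. \tag{2.5}$$
The Cauchy–Schwarz inequality gives $\|u'\|+\sigma\|v'\|\le|(u',v')|$ for every pair $(u',v')$. Therefore
$$\|Fx\|=\|u-u_0+A^*(v-v_0)\|\le E,\qquad \|F_\lambda x\|\le|(u,v)|\le E+E_0 .$$
Let $X=\|u_0\|^2/a$ and $Y=\|v_0\|^2/b$, so that $X+Y=\tilde\Delta^2$. From $u_0=-A^*v_0$ we get $aX\le b\sigma^2Y$, that is, $X\le b\sigma^2\tilde\Delta^2/\kappa$. Hence
$$E_0^2=K\big(\lambda\tilde\Delta^2+(1-\lambda)X\big)\le K\,\frac{\lambda a+b\sigma^2}{\kappa}\,\tilde\Delta^2=\tilde T^2 .$$
Both assertions now follow from (2.5), the second by writing $E^2-E_0^2=(E-E_0)(E+E_0)$. □

The infimum of $\tilde T$ over $p$ and $q$ is $T_\lambda$. If $m$ is a minimizer in (1.3), we may take for $p$ and $q$ the projections of $m$ and $Am$ onto the fixed point sets. The lemma then holds with this $m$ and with $\tilde T=T_\lambda$.

We also need a vector field whose zeros are hard to find. The path-following construction below is a version of those in [9, 12]. We include a proof of the precise form that we use.

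**Lemma 2.6.** *There are absolute constants $L_0\ge1$ and $c_0>0$ such that, for all large $k$, there is a random mapping $g:\mathbb R^k\to\mathbb R^k$ with the following properties.*

*(i) $g$ is $L_0$-Lipschitz, $\|g\|\le1$, and $g(x)=x/\|x\|$ for $\|x\|\ge1$.*

*(ii) If $g$ is evaluated at no more than $e^{c_0k}$ adaptively chosen points, then with probability at least $1-e^{-c_0k}$ all the values have norm $1$.*

*Proof.* Let $c_0=1/200000$, $N=\lfloor e^{c_0k}\rfloor$ and $M=3N$. By Lemma 2.4 and a union bound, there is a set $W$ of $\lfloor e^{4c_0k}\rfloor$ unit vectors whose pairwise inner products have absolute value at most $0.01$. Fix $e_0\in W$, and draw $e_1,\dots,e_M$ from $W\setminus\{e_0\}$ uniformly without replacement.

Let $\gamma:\mathbb R\to\mathbb R^k$ interpolate $\gamma(i)=e_i$ linearly and be constant on $(-\infty,0]$ and on $[M,\infty)$. Let $d(x)$ be the distance from $x$ to this path, and put
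$$\Omega_i=\{x:\mathrm{dist}(x,[e_i,e_{i+1}])\le1/10\},\qquad 0\le i<M.$$
For $x\in\Omega_i$,
$$\max\{\langle x,e_i\rangle,\langle x,e_{i+1}\rangle\}\ge0.39,\qquad \langle x,w\rangle\le0.11\quad(w\in W\setminus\{e_i,e_{i+1}\}). \tag{2.6}$$
On $\bigcup_i\Omega_i$ define $\pi_j(x)=\max\{\langle x,e_j\rangle-1/4,0\}$ and $t(x)=\sum_jj\pi_j(x)/\sum_j\pi_j(x)$. On $\Omega_i$ we have $t=i+\pi_{i+1}/(\pi_i+\pi_{i+1})\in[i,i+1]$, and the denominator is at least $0.14$.

Let $\psi$ equal $2$ on $[0,1/40]$ and $-2$ on $[1/20,\infty)$. Let $\phi$ equal $1$ on $[0,1/20]$ and $0$ on $[1/10,\infty)$. Interpolate both linearly. Define
$$h(x)=e_0+\phi(d(x))\big[\gamma\big(t(x)+\psi(d(x))\big)-e_0\big]\quad\text{if } d(x)\le1/10,$$
and $h(x)=e_0$ otherwise. The mapping $h$ is Lipschitz with an absolute constant on each $\Omega_i$ and on $\{d\ge1/10\}$. These finitely many closed sets cover $\mathbb R^k$, so the same constant works globally.

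We claim that
$$\|x-h(x)\|\ge1/40\quad\text{for } x\notin\Omega_{M-1}. \tag{2.7}$$
This is clear when $d(x)\ge1/40$ and $h(x)$ lies on the path. In the remaining cases, $x\in\Omega_i$ for some $i\le M-2$, and one of the following holds.

- $d(x)<1/40$. Then $h(x)$ is a convex combination of vectors $e_j$ with $j\ge i+2$.
- $1/20<d(x)<1/10$ and $i\ge1$. Then $h(x)$ is a convex combination of vectors $e_j$ with $j\le i-1$.

In both cases $\langle h(x),e_j\rangle\le0.01$ for $j=i,i+1$, and (2.6) gives $\|x-h(x)\|\ge0.38$. This proves (2.7).

Put $G(x)=(I-h)(e_0+3x)$ and $g=G/\max\{\|G\|,1/40\}$. Since $G(x)=3x$ for $\|x\|\ge1$, property (i) holds. For (ii), it suffices to show that $N$ evaluations of $h$ are unlikely to meet $\Omega_{M-1}$.

Let $w(x)$ maximize $\langle x,w\rangle$ over $W$, with a fixed rule for ties. By (2.6), $x\in\Omega_i$ implies $w(x)\in\{e_i,e_{i+1}\}$. Call the $n$th query $x$ *lucky* if $w(x)=e_j$ for some $j>3(n-1)$. If it is not lucky, then $x\notin\Omega_{M-1}$, and $h(x)$ equals the value obtained from the shorter path $e_0,\dots,e_{3n}$.

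Simulate the procedure by always answering the $n$th query from that shorter path. The $n$th simulated query depends only on $e_0,\dots,e_{3(n-1)}$, so it is lucky with probability at most $M/(|W|-M)$. If none is lucky, the simulated and true runs coincide. The failure probability is thus at most $3N^2/(|W|-3N)\le e^{-c_0k}$ for large $k$. □

For $\ell>0$ write $g_\ell(x)=g(x/\ell)$. Considering $\|x\|\ge\ell$ and $\|x\|<\ell$ separately gives $\langle g_\ell(x),x\rangle\ge-\ell$ and
$$\|sx+rg_\ell(x)\|\ge r+s\|x\|-2s\ell\qquad(r,s\ge0,\ \|g_\ell(x)\|=1). \tag{2.8}$$

## 3. Main Results

We work under the following assumptions.

$(A_1)$ $f:\mathscr H_1\to\mathscr H_1$ is a contraction with constant $\alpha\in[0,1)$.

$(A_2)$ $U$ and $V$ have fixed points and are demicontractive with coefficients $\beta$ and $\mu$.

$(A_3)$ $A$ is bounded, linear and nonzero.

Neither consistency nor demiclosedness is assumed. For $\lambda=1$, the following is the algorithm of [15].

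**Algorithm 3.1.** *Choose $\lambda\in(0,1]$ and $x_0,x_1\in\mathscr H_1$. Let $\theta_n\in[0,1)$, $\beta_n\in(0,1)$ and $\rho_n>0$.*

*Step 1: Put $\omega_n=x_n+\theta_n(x_n-x_{n-1})$ and $y_n=F_\lambda\omega_n$.*

*Step 2: Stop if $y_n=0$.*

*Step 3: Put $z_n=\omega_n-\rho_ny_n/\|y_n\|$ and $x_{n+1}=\beta_nf(\omega_n)+(1-\beta_n)z_n$.*

The conditions of the next theorem are implied by those of [15, Theorem 3.2].

**Theorem 3.2.** *Assume $(A_1)$–$(A_3)$ and*

$(C_1)$ $\beta_n/\rho_n\to0$;

$(C_2)$ $\theta_n\|x_n-x_{n-1}\|/\beta_n\to0$;

$(C_3)$ $\rho_n\to0$ *and* $\sum_n\rho_n=\infty$.

*If Algorithm 3.1 stops at step $n$, then $\|F\omega_n\|\le T_\lambda$. Otherwise $\liminf_{n\to\infty}\|F\omega_n\|\le T_\lambda$.*

*Proof.* The first assertion follows from Lemma 2.5. Suppose that the second fails. Then we can choose $p,q$ in that lemma and $c>0$ such that $\|F\omega_n\|\ge\tilde T+2Kc$ for large $n$. By (2.4) and $(C_3)$, for large $n$,
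$$\|z_n-m\|^2\le\|\omega_n-m\|^2-2c\rho_n+\rho_n^2\le\|\omega_n-m\|^2-c\rho_n. \tag{3.1}$$
By $(C_2)$, eventually $\|\omega_n-x_n\|\le\beta_n$, and so
$$\|x_{n+1}-m\|\le(1-(1-\alpha)\beta_n)\|x_n-m\|+\beta_n\big(1+\|f(m)-m\|\big).$$
Hence $\{x_n\}$ is bounded, and $\|x_{n+1}-z_n\|=O(\beta_n)$. Now (3.1) gives
$$\|x_{n+1}-m\|^2\le\|x_n-m\|^2-c\rho_n+O(\beta_n).$$
Summing this inequality contradicts $(C_1)$ and $(C_3)$. □

The classical analysis of normalized subgradient steps gives a finite version.

**Proposition 3.3.** *Assume $(A_2)$ and $(A_3)$, and let (1.3) have a minimizer $m$ with $\|m\|\le R$. Put $x_1=0$ and $x_{n+1}=x_n-RN^{-1/2}F_\lambda x_n/\|F_\lambda x_n\|$, stopping if $F_\lambda x_n=0$. Then*
$$\min_{n\le N}\|Fx_n\|\le T_\lambda+\frac{2(a+b\sigma^2/\lambda)R}{\sqrt N}.$$

*Proof.* Suppose that the minimum equals $T_\lambda+2Kc$ with $c>0$. By Lemma 2.5 the iteration does not stop, and (2.4) yields
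$$0\le\|x_{N+1}-m\|^2\le R^2-2cR\sqrt N+R^2 .$$
Thus $c\le R/\sqrt N$. □

Consequently, for every $L$, all levels above $T_1$ are $L$-attainable by summed methods, and all levels above $T_*$ are $L$-attainable by separate methods. We turn to the lower bounds, with arbitrary fixed $\beta,\mu\in[0,1)$ and $\sigma,\Delta>0$.

**Theorem 3.4.** *Let $0<\eta<1/3$ and $L=1+L_0/\eta$. The level $(1-3\eta)T_1$ is $L$-hard for summed methods, even with $A=\sigma I$.*

*Proof.* We separate the two fixed points in a random direction, and arrange that this direction cancels when the residuals are added.

Let $A=\sigma I$ on $\mathbb R^k$, and let $g$ be as in Lemma 2.6. Let $e$ be a uniform unit vector independent of $g$. Put
$$D=\frac{\Delta}{\nu\sqrt\kappa},\qquad p=-De,\qquad q=\sigma De,\qquad m=\frac{b\sigma^2-a}{\kappa}De. \tag{3.2}$$
The function $a\|x-p\|^2+b\|Ax-q\|^2$ is minimized at $m$, with value $\kappa\nu^2D^2=\Delta^2$. Also $T_1=\kappa\nu D$ and $\|m\|^2=(1-\nu^2)D^2$. Set
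$$\chi=(1-\eta)\nu D,\qquad \ell=\eta\nu D,\qquad \varepsilon=\eta\nu^2/8,\qquad \xi(x)=m+\chi g_\ell(x).$$
Let $P_r$ be the projection onto the closed ball of radius $r$ about $0$, and define
$$S_\pm x=\pm De-P_{(1-\varepsilon)\|x\mp De\|}\,\xi(x),\qquad S=S_-,\qquad S'y=\sigma S_+(y/\sigma).$$
These mappings are of the kind described in Remark 2.2, with $\vartheta=1-\varepsilon$. Since $P_rz$ is $1$-Lipschitz in $r$ and in $z$, they are Lipschitz with constant $1+\chi L_0/\ell\le L$. By (2.2),
$$Fx=\kappa x-aS_-x-b\sigma^2S_+x. \tag{3.3}$$
As $\|S_\pm x\|\le3D$, Brouwer's theorem gives a zero of $F$ of norm at most $3D$. So the problem belongs to $\mathcal P(L,3D)$.

Call $x$ *typical* if $|\langle e,x\rangle|\le\varepsilon\|x\|$ and $|\langle e,g_\ell(x)\rangle|\le\varepsilon$. For such $x$,
$$(1-\varepsilon)^2\|x\mp De\|^2\ge(1-\varepsilon)^2(1-\varepsilon^2)D^2\ge(1-3\varepsilon)D^2,$$
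whereas
$$\|\xi(x)\|^2\le\big(1-\nu^2+(1-\eta)^2\nu^2+2\varepsilon\big)D^2\le(1-6\varepsilon)D^2 .$$
Thus neither projection changes $\xi(x)$, and (3.3) becomes
$$Fx=\kappa\big(x-m+\xi(x)\big)=\kappa\big(x+\chi g_\ell(x)\big)=:F^0x .$$
The mapping $F^0$ does not involve $e$.

Run a deterministic method with $N$ evaluations on $F^0$, and regard its output as one more query. The $N+1$ points are independent of $e$. By Lemma 2.4, they are all typical except with probability $4(N+1)\exp(-k\varepsilon^2/2)$. When they are, the run on $F$ is identical.

If $N+1\le\exp(c_0k)$, Lemma 2.6 also gives $\|g_\ell(\hat x)\|=1$ except with probability $\exp(-c_0k)$. On the intersection of these events, (2.8) yields
$$\|F\hat x\|\ge\kappa(\chi-2\ell)=(1-3\eta)T_1 .$$
Take $c=\min\{c_0/2,\varepsilon^2/5\}$. For $N\le\exp(ck)$ and large $k$, the total exceptional probability is at most $\exp(-ck)$. □

**Theorem 3.5.** *Let $0<\eta<1/3$. There is an $L$ such that the level $(1-3\eta)T_*$ is $L$-hard for separate methods.*

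*Proof.* Fix a unit vector $e\in\mathbb R^k$ and put $s=\min\{\sigma,a/(b\sigma)\}$. Let $Ae=se$ and $A=\sigma I$ on $e^\perp$. Let $\Pi$ be the orthogonal projection onto $\ker(A-\sigma I)$. Take $g$ from Lemma 2.6 on this subspace, whose dimension is $k$ or $k-1$.

Define $d_1,d_2>0$ by $ad_1=bsd_2$ and $ad_1^2+bd_2^2=\Delta^2$. Put $p=-d_1e$ and $q=d_2e$. Then $ap+bAq=0$, so $a\|x-p\|^2+b\|Ax-q\|^2$ has its minimum $\Delta^2$ at $0$. We claim that
$$a\|x-p\|+b\sigma\|Ax-q\|\ge T_*-\kappa\|\Pi x\|\quad\text{for all } x. \tag{3.4}$$

If $b\sigma^2\le a$, then $s=\sigma$, $\Pi=I$ and $\Delta^2=b\kappa d_2^2/a$. Hence $ad_1+b\sigma d_2=2b\sigma d_2=T_*$, and (3.4) is the triangle inequality.

If $b\sigma^2>a$, then $b\sigma s=a$, $d_2=\sigma d_1$ and $\Delta^2=\kappa d_1^2$. The left side of (3.4) is at least
$$a\langle x-p,e\rangle+b\sigma\langle q-Ax,e\rangle=ad_1+b\sigma d_2=\kappa d_1=T_* .$$
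This proves the claim.

Put $\ell=\eta T_*/\kappa$ and define
$$Sx=p-(1-\eta)\min\Big\{\|x-p\|,\frac{T_*}{a}\Big\}\,g_\ell(\Pi x),$$
$$S'y=q-(1-\eta)\min\Big\{\|y-q\|,\frac{T_*}{b\sigma}\Big\}\,g_\ell(\Pi y/\sigma).$$
These mappings are as in Remark 2.2, with $\vartheta=1-\eta$. Their Lipschitz constants are bounded independently of $k$. By (2.2),
$$Fx=(aI+bA^2)x+(1-\eta)r(x)g_\ell(\Pi x),$$
where, by (3.4),
$$r(x)=\min\{a\|x-p\|,T_*\}+\min\{b\sigma\|Ax-q\|,T_*\}\ge T_*-\kappa\|\Pi x\|.$$
Since $0\le r\le2T_*$, Brouwer's theorem gives a zero of $F$ of norm at most $2T_*/a$. Whenever $\|g_\ell(\Pi x)\|=1$, inequality (2.8) gives
$$\|Fx\|\ge\|\Pi Fx\|\ge(1-\eta)r(x)+\kappa\|\Pi x\|-2\kappa\ell\ge(1-3\eta)T_*. \tag{3.5}$$
Each evaluation of $U$ or $V$ uses one evaluation of $g$. Counting the output as one more, Lemma 2.6 proves the theorem with $c=c_0/2$. □

**Remark 3.6.** Taking $x=m$ in (2.3) shows that $\inf_x\|Fx\|\le T_*$ for every problem. In $\ell_2$ this existence bound is itself sharp for Lipschitz mappings. Indeed, there is a Lipschitz retraction of the unit ball onto the unit sphere [2]. Extend it by $x/\|x\|$ and use it as $g$ in the last proof. Then (3.5) holds at every point.

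We next prescribe $L$. For $\beta=\mu=0$, it is a Lipschitz constant of $U$ and $V$ themselves. Part (i) uses the projection-proximal idea of Solodov and Svaiter [13].

**Theorem 3.7.** *(i) For $L\ge1$, every level $r>T_1\sqrt{(L-1)/(L+1)}$ is $L$-attainable by summed methods.*

*(ii) There is an absolute constant $c_1>0$ such that, for $1<L\le2$, the level $c_1\nu T_1\sqrt{L-1}$ is $L$-hard for separate methods.*

*Proof.* (i) By (2.2), $F$ is $(L+1)\kappa$-Lipschitz and
$$\langle Fx-Fz,x-z\rangle\ge-(L-1)\kappa\|x-z\|^2 .$$
Choose $s>0$ such that $s(L-1)\kappa<1$ and $r_0:=T_1/\sqrt{1+2\kappa s}<r$. Put $\varepsilon=(r-r_0)/(4\kappa)$. Let $m$ be a minimizer in (1.3) with $\|m\|\le R$.

Suppose that $\|x-m\|\le R$. Then $\|Fx\|\le T_1+2\kappa R$ by (2.4). The mapping $Bz=z+sFz-x$ is strongly monotone and Lipschitz, with constants that are uniform over $\mathcal P(L,R)$. So $I-\delta B$ is a contraction for a fixed small $\delta>0$. Iterating it from $x$, we obtain $z$ with $\|Bz\|\le\varepsilon$ after a uniformly bounded number of evaluations.

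If $\|Fz\|\le r$, return $z$. Otherwise, (2.3) and $x=z+sFz-Bz$ give
$$\langle Fz,x-m\rangle\ge\frac{1+2\kappa s}{2\kappa}\big(\|Fz\|^2-r_0^2\big)-\varepsilon\|Fz\|\ge\varepsilon\|Fz\| .$$
Replacing $x$ by $x-\varepsilon Fz/\|Fz\|$ therefore lowers $\|x-m\|^2$ by at least $\varepsilon^2$. Starting from $x=0$, this can happen at most $R^2/\varepsilon^2$ times.

(ii) Write $x=(z,t)\in\mathbb R^{k-1}\times\mathbb R$. Let $A=\sigma I$ and $e=(0,1)$, and take $D,p,q$ from (3.2). Put
$$\varepsilon=\sqrt{\frac{L-1}{6L_0}}\le\frac12,\qquad \chi=\varepsilon D,\qquad \ell=\frac{D}{4\varepsilon},\qquad \phi_\pm(t)=\min\Big\{1,\frac{(t\mp D)^2}{D^2}\Big\}.$$
Choose $\delta\in(0,1)$ with $2\kappa\delta\ell\le\varepsilon\nu T_1/20$. With $g$ on $\mathbb R^{k-1}$, define
$$S_\pm(z,t)=\big((1-\delta)z-\chi\phi_\pm(t)g_\ell(z),\ \pm D\big),\qquad S=S_-,\qquad S'y=\sigma S_+(y/\sigma).$$
Since $\langle g_\ell(z),z\rangle\ge-\ell$ and $2\chi\ell+\chi^2\le\frac34D^2$, we have
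$$\|S_\pm x\mp De\|^2\le(1-\delta)^2\|z\|^2+\tfrac34(t\mp D)^2 .$$
So Remark 2.2 applies. The mappings $S_\pm$ have Lipschitz constant $1+4L_0\varepsilon^2$ in $z$ and $2\varepsilon$ in $t$. Their joint constant is at most
$$\big((1+4L_0\varepsilon^2)^2+4\varepsilon^2\big)^{1/2}\le1+6L_0\varepsilon^2=L .$$

By (3.3), $F(z,t)-\kappa(\delta z,t)$ is continuous and bounded independently of $k$. Brouwer's theorem gives a zero of $F$ in a ball whose radius is independent of $k$. The first component of $F(z,t)$ is
$$\kappa\delta z+\chi\big(a\phi_-(t)+b\sigma^2\phi_+(t)\big)g_\ell(z).$$
One of $\phi_\pm(t)$ equals $1$, and $\min\{a,b\sigma^2\}\ge\kappa\nu^2/4$. If $\|g_\ell(z)\|=1$, then (2.8) gives
$$\|F(z,t)\|\ge\varepsilon\nu T_1/4-2\kappa\delta\ell\ge\varepsilon\nu T_1/5 .$$
Lemma 2.6 completes the proof as before, with $c_1=1/(5\sqrt{6L_0})$. □

Let $T^{\rm sum}(L)$ and $T^{\rm sep}(L)$ be the infima of the $L$-attainable levels for the two types of methods. Both are nondecreasing in $L$, and each is at least every level that is $L$-hard for its type. The results above therefore give the following.

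**Corollary 3.8.** *For all $\beta,\mu\in[0,1)$ and $\sigma,\Delta>0$,*
$$\lim_{L\to\infty}T^{\rm sum}(L)=T_1,\qquad \lim_{L\to\infty}T^{\rm sep}(L)=T_* .$$
*Moreover,*
$$c_1\nu\sqrt{L-1}\le\frac{T^{\rm sep}(L)}{T_1}\le\frac{T^{\rm sum}(L)}{T_1}\le\sqrt{\frac{L-1}{L+1}}\qquad(1\le L\le2),$$
$$1-\frac{3L_0}{L-1}\le\frac{T^{\rm sum}(L)}{T_1}\le\sqrt{\frac{L-1}{L+1}}\qquad(L>1+3L_0).$$

Thus, for fixed data, both thresholds have order $\sqrt{L-1}$ as $L\downarrow1$, and $T_1-T^{\rm sum}(L)$ has order $1/L$ as $L\to\infty$. We do not determine their exact values at a fixed $L>1$.

## 4. An Example

Suppose that $S$ and $S'$ are nonexpansive and $Fm=0$. Then (2.2) and the Cauchy–Schwarz inequality give $2\kappa\langle Fx,x-m\rangle\ge\|Fx\|^2$. The proof of Theorem 3.2 then yields $\liminf\|F\omega_n\|=0$ for iteration (1.2). The next example shows that an arbitrarily small expansion can raise this limit to $T_1$.

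**Example 4.1.** Let $\mathscr H_1=\mathscr H_2=\mathbb C\times\mathbb R\cong\mathbb R^3$, $A=I$ and $\beta=\mu=0$. For $\ell\ge2$ put
$$\zeta=\frac{\ell-i}{\sqrt{\ell^2+1}},\qquad \varrho(r,s)=\Big(1+\frac{\min\{s^2,1\}}{\max\{r^2,\ell^2/4\}}\Big)^{1/2},$$
$$U(z,t)=\big(\zeta\varrho(|z|,t+1)z,\,-1\big),\qquad V(z,t)=\big(\zeta\varrho(|z|,t-1)z,\,1\big).$$
Take $\lambda=1$, $f(x)=x/2$, initial points in the plane $t=0$, and any parameters satisfying $(C_1)$–$(C_3)$. Then $U$ and $V$ are quasi-nonexpansive and $(1+5/\ell)$-Lipschitz, and $F0=0$. Nevertheless, unless some $\omega_n$ is exactly $0$,
$$\lim_{n\to\infty}\|F\omega_n\|=2=T_1 .$$

We first check the mappings. Since $\varrho(r,s)^2r^2\le r^2+s^2$ and $\zeta\notin\mathbb R$, they are quasi-nonexpansive, with $Fix(U)=\{(0,-1)\}$ and $Fix(V)=\{(0,1)\}$. Thus $\kappa=\Delta^2=2$ and $T_1=2$. The Lipschitz bound follows from the estimates
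$$0\le\varrho-1\le2/\ell^2,\qquad r|\partial_r\varrho|\le4/\ell^2,\qquad r|\partial_s\varrho|\le2/\ell,$$
which hold wherever the derivatives exist.

On the plane $t=0$ we have $F(z,0)=(2\Phi(|z|)z,0)$, where $\Phi(r)=1-\zeta\varrho(r,1)$. Hence the iterates stay in this plane. Since $\operatorname{Im}\Phi>0$, the only zero of $F$ there is the origin. Also $\Phi(\ell)=i/\ell$. The function $\varphi=\operatorname{Re}\Phi/|\Phi|$ has the sign of $r-\ell$ and is bounded away from $0$ outside each neighborhood of $\ell$.

With $r_n=\|\omega_n\|>0$, we have $\|z_n\|^2=r_n^2-2\rho_nr_n\varphi(r_n)+\rho_n^2$. Therefore
$$r_n-\rho_n\varphi(r_n)\le\|z_n\|\le r_n-\rho_n\varphi(r_n)+\frac{\rho_n^2}{2r_n}. \tag{4.1}$$
Together with $\|z_n\|\le r_n+\rho_n$, this gives $\|z_n\|\le\max\{r_n,2\ell+1\}$ for large $n$. So $\{x_n\}$ is bounded, as in Theorem 3.2. It follows that $\|x_{n+1}\|=\|z_n\|+o(\rho_n)$ and $r_n=\|x_n\|+o(\rho_n)$.

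Fix $\varepsilon>0$. By (4.1), there is $c>0$ such that, for large $n$, the norm $\|x_n\|$ increases by at least $c\rho_n$ when it is below $\ell-\varepsilon$, and decreases by at least $c\rho_n$ when it is above $\ell+\varepsilon$. The steps tend to zero and $\sum\rho_n=\infty$, so $\|x_n\|\to\ell$. Hence $\|F\omega_n\|\to2\ell|\Phi(\ell)|=2$.

Runs that avoid the origin exist. If $\theta_n=0$ and $x_1\ne0$, each step multiplies the complex coordinate by a nonreal number, so no iterate is $0$.
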